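\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\mem}{\mathrm{MEM}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Verbatim Domination:\\
A Package Oracle That Bounds Every Budgeted Memory\\
for Local Queries over Mixing Markov Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A package oracle scores a memory writer against the best store that can be assembled from a finite candidate table. It does not say how much a summary, latent state, or code outside the table could gain. We answer this question for queries that each depend on a fixed set of at most $d$ facts and are scored by reduction in squared or logarithmic loss. The facts form a Markov chain whose initial and transition probabilities are at least $p$. Every $B$-bit memory is then dominated by a verbatim store: one random set of at most $C(d,p)B$ facts, chosen independently of the history, does at least as well in expectation on every such query. There is no error term and no dependence on the length of the history. For independent facts and squared loss, the best constant lies between $p^{-d}/(4\log_2(1/p))$ and $170d^2p^{-d}$. We also show that, once the budget holds $d$ facts, a finite package with a conjunctive coverage objective determines the value of the best of all memories, within a factor depending only on $d$ and $p$. For independent facts over arbitrary finite alphabets and squared loss, a history-dependent choice of $2dB$ facts is within a factor $2^{O(d)}$ of every $B$-bit memory on any given workload of such queries.
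\end{abstract}

\section{Introduction}

An agent with a long history and a small memory can spend its budget in two ways. It can copy a few facts, or it can compute something from all of them: a summary, a graph of relations, an embedding, or a weight update. The second option appears much stronger when questions combine several facts. A computed memory can record a relation without recording its arguments, and one stored bit can carry weak evidence about a very large number of questions.

This possibility is an obstacle to evaluation. One can solve a finite selection problem exactly and report a writer's score as a fraction of the optimum. That fraction says little about the remaining room for improvement if some unlisted encoding is far better than every listed candidate.

We show that, for local queries over a mixing Markov history, computation is worth only a constant factor in the budget. Given any $B$-bit memory, we find a distribution over sets of $O(B)$ facts such that copying those facts is at least as useful for \emph{each} query. The absence of an additive error is essential. With $n$ facts and $B\ll n$, the gain on a typical $d$-fact query can be of order $(B/n)^d$, so even a small constant error would make the comparison empty.

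\paragraph{Contributions.}
(i) For independent facts, we bound the correlation of a $B$-bit memory with any weighted family of $d$-fact interactions by the weight that $2dB$ facts can cover (Theorem~\ref{thm:coverage}). (ii) We prove exact query-by-query domination for Markov histories with probabilities bounded below, under both squared and logarithmic loss (Theorem~\ref{thm:main}). (iii) For independent facts and squared loss, we determine the exponential rate of the budget overhead. For fair bits it lies between $2^{d-1}$ and $170d^22^d$ (Proposition~\ref{prop:lower}). (iv) We derive finite packages whose optima bound all memories in these models, including one for independent facts with no restriction on the alphabets (Theorems~\ref{thm:denominator} and~\ref{thm:alphabet}).

\paragraph{Relation to MemAudit.}
Bhargava and Barrento \cite{memaudit} introduced exact package optima as denominators for memory writing. They stress that their denominator is conditional on the candidate table, and one of their exported stores exceeds it. Their union denominator repairs the comparison for one external system at a time. They also leave their coverage objective as a surrogate, with no claimed relation to the quality of answers. We take their notion of a package and ask for a table and an objective, fixed in advance, that bound the predictive value of every possible writer and reader.

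\section{Verbatim Package}\label{sec:package}

A \emph{history} is a random sequence $X=(X_1,\ldots,X_n)$ of facts over finite alphabets. For $0<p\leq1/2$, it is \emph{$p$-regular} if it is a Markov chain, not necessarily homogeneous, all of whose initial and transition probabilities are at least $p$. This includes independent facts in which each symbol has probability at least $p$. It also includes a state that tends to persist and is occasionally overwritten. In a $p$-regular history each alphabet has at most $1/p$ symbols, and every value of $X_R=(X_i)_{i\in R}$ has probability at least $p^{|R|}$.

For an integer $B\geq1$, a \emph{$B$-bit memory} is any random variable $M$ that is jointly distributed with $X$ and takes at most $2^B$ values. Its writer may be randomized, may see the whole history, and may use unlimited computation. A \emph{$d$-local query} is a real variable $Y=f(X_R)$, where $R\subseteq[n]$ is fixed, $|R|\leq d$, and $f$ is arbitrary.

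The \emph{skill} $\Phi(Y;Z)$ of an observation $Z$ is the amount by which it lowers the loss of an optimal reader. We use the two standard choices
\[
V(Y;Z)=\Var\bigl(\E[Y\mid Z]\bigr)\quad\text{(squared loss)},
\qquad I(Y;Z)\quad\text{(logarithmic loss, in nats)}.
\]
For a yes/no query, $V$ is the improvement in Brier score. Both measures are nonnegative and satisfy the chain rule
\begin{equation}\label{eq:chain}
\Phi(Y;Z,Z')=\Phi(Y;Z)+\E_{z\sim Z}\,\Phi_z(Y;Z'),
\end{equation}
where $\Phi_z$ is computed conditionally on $Z=z$. In particular, further observations never lower skill.

Call a nonempty set $U\subseteq[n]$ with $|U|\leq d$ a \emph{bundle}. Given weights $w_U\geq0$ on bundles, put
\begin{equation}\label{eq:opt}
w(S)=\sum_{U\subseteq S}w_U,\qquad \opt_w(s)=\max_{|S|\leq s}w(S).
\end{equation}
The coverage here is conjunctive, since a bundle pays only when all its facts are stored. The optimum is the value of a mixed-integer program with binary variables $x_i$, constraints $\sum_ix_i\leq s$ and $y_U\leq x_i$ for $i\in U$, and objective $\sum_Uw_Uy_U$.

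\begin{definition}[Verbatim package]\label{def:package}
A workload is a finite list of $d$-local queries $Y_q=f_q(X_{R_q})$ with weights $\omega_q\geq0$. The value of an observation $Z$ is $F(Z)=\sum_q\omega_q\Phi(Y_q;Z)$, and $\mem(B)$ is the supremum of $F(M)$ over all $B$-bit memories. The verbatim package of the workload is problem \eqref{eq:opt} with
\[
w_U=\sum_{q:\,U\subseteq R_q}\omega_q\,\Phi(Y_q;X_U).
\]
\end{definition}

The following inequality connects arbitrary memories to \eqref{eq:opt}. Suppose the facts are independent, and let $E_i$ average a function over $X_i$. A \emph{$U$-test} is a function $h$ of at most $d$ facts with $|h|\leq1$ and $E_ih=0$ for every $i\in U$. For uniform signs, $\prod_{i\in U}X_i$ is an example. Define
\begin{equation}\label{eq:beta}
b_z(U)=\max_{h\text{ a $U$-test}}\E[h(X)\mid M=z],\qquad \beta(U)=\E\,b_M(U)^2 .
\end{equation}

\begin{theorem}[Coverage inequality]\label{thm:coverage}
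Let the facts be independent over arbitrary finite alphabets, and let $M$ be a $B$-bit memory. For all bundle weights $w\geq0$,
\begin{align}
\sum_Uw_U\beta(U)&\leq2^{d+1}\,\opt_w(2dB),\label{eq:cov1}\\
\sum_Uw_U\beta(U)&\leq80d^2B\max_{1\leq|S|\leq6d^22^dB}\frac{w(S)}{|S|}.\label{eq:cov2}
\end{align}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. To prove this theorem we combine the tests into one function $g$ of degree $d$. What a $B$-bit memory knows about $g$ is controlled by the norm of multiplication by $g$ on functions of degree $dB$. Two such functions can interact through a $U$-test only when their spectral samples together cover $U$. The union of the two samples is a set of at most $2dB$ facts, and it serves as the store.

\section{Exact Domination and Verbatim Writers}\label{sec:main}

A \emph{verbatim store} is a pair $(S,X_S)$, where $S\subseteq[n]$ is a random set independent of $X$ and known to the reader. Its skill $\Phi(Y;S,X_S)$ is the average over $S$ of $\Phi(Y;X_S)$.

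\begin{theorem}[Verbatim domination]\label{thm:main}
Let $X$ be $p$-regular, let $M$ be a $B$-bit memory, and let $d\geq1$.
\begin{enumerate}
\item[(a)] There is a verbatim store with $|S|\leq C(d,p)\,B$ always, where $C(d,p)$ depends only on $d$ and $p$, such that every $d$-local query $Y$ satisfies
\[
V(Y;S,X_S)\geq V(Y;M)\qquad\text{and}\qquad I(Y;S,X_S)\geq I(Y;M).
\]
\item[(b)] If the facts are independent, the inequality for $V$ can be achieved for all $d$-local queries with $|S|\leq170\,d^2p^{-d}B$.
\end{enumerate}
\end{theorem}

The law of $S$ depends only on $d$ and the joint law of $(X,M)$, so no knowledge of future queries is used. The resulting writer draws $S$ before the history begins and copies the chosen facts as they arrive. It never rewrites or evicts. The original memory may also use a seed that is independent of $X$ and shared with its reader: apply the theorem to each seed and mix the resulting stores.

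The overhead has to be exponential in $d$, because a memory can point to a rare pattern more cheaply than it can list the places where the pattern is absent.

\begin{proposition}[The rate $p^{-d}$ is necessary]\label{prop:lower}
Let $d,m\geq1$, $0<p\leq1/2$, and $B=m\lceil d\log_2(1/p)\rceil$. There are independent $p$-regular facts and a $B$-bit memory $M$ such that any verbatim store with $V(Y;S,X_S)\geq V(Y;M)$ for all $d$-local $Y$ has
\[
\E|S|\geq\frac{p^{-d}B}{4\log_2(1/p)}.
\]
For $p=1/2$ it has $\E|S|\geq2^{d-1}B$.
\end{proposition}

\section{A Denominator for All Memories}\label{sec:denominator}

Theorem~\ref{thm:main} enlarges the budget and loses no value. An evaluation usually holds the budget fixed, and then the loss is a constant factor in value.

\begin{theorem}[Universal denominator]\label{thm:denominator}
Let $X$ be $p$-regular and let $r=\lceil\log_2(1/p)\rceil$. For either skill measure, every $d$-local workload, and every integer $s\geq d$, the verbatim package satisfies
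\[
2^{-d}\,\opt_w(s)\;\leq\;\mem(rs)\;\leq\;C'(d,p)\,\opt_w(s),
\]
where $C'(d,p)$ depends only on $d$ and $p$.
\end{theorem}

The package has one candidate per fact and at most $2^d$ weighted bundles per query. A certificate for this one integer program therefore bounds every architecture with the given storage, including architectures that contribute no candidates to the table.

As an example, place independent uniform signs on the vertices of a graph, and ask for $X_iX_j$ on each edge $ij$. With unit weights and squared loss, $w_U$ is $1$ on edges and $0$ elsewhere. For $B\geq2$, the value $\mem(B)$ is thus within an absolute constant factor of the largest number of edges on $B$ vertices. This has two consequences.

First, additive coverage cannot replace conjunctive coverage. Compare a disjoint union of $B$-cliques with a $(B-1)$-regular graph of girth greater than $B$ on the same number of vertices. If each query's weight is divided equally between its two evidence units, the two workloads give identical weights on facts. Yet $\mem(B)$ is $\Theta(B^2)$ for the first and $O(B)$ for the second.

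Second, the computational cost of the oracle is inherent. Manurangsi \cite{manurangsi} proved that, under the Exponential Time Hypothesis, no polynomial-time algorithm distinguishes graphs with a $B$-clique from graphs whose $B$-vertex subgraphs all have density at most $n^{-1/(\log\log n)^c}$, for a constant $c$. Under that hypothesis, no polynomial-time algorithm estimates $\mem(B)$ within a constant factor, even for $2$-local queries about fair bits.

\section{Unrestricted-Alphabet Packages}\label{sec:alphabet}

The constants above grow as symbols become rare. For independent facts this dependence can be removed, if the package is built from the realized history and a constant factor in value is acceptable. Write $g_{q,A}(x)=\E[Y_q\mid X_A=x_A]-\E Y_q$. For a fixed set $J\subseteq[n]$ of tracked facts and a history $x$, define
\[
\opt_{J,x}(s)=\max_{S\subseteq J,\ |S|\leq s}\ \sum_q\omega_q\,g_{q,R_q\cap J}(x)^2\,\one[R_q\cap J\subseteq S],
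\qquad
\opt^*(s)=\max_J\E\,\opt_{J,X}(s).
\]

\begin{theorem}[Alphabet-free denominator]\label{thm:alphabet}
For independent facts over arbitrary finite alphabets, squared loss, and every $d$-local workload,
\[
\mem(B)\leq2^{7d+1}\,\opt^*(2dB).
\]
Moreover, a writer that stores at most $s$ pairs $(i,X_i)$ lowers the weighted loss by $\opt^*(s)$. Its reader predicts $\E[Y_q\mid X_{R_q\cap J}]$ when all these facts are stored, and $\E Y_q$ otherwise.
\end{theorem}

This result compares bits with records. The length of a record depends on the alphabet and on $n$.

\section{Related Work}\label{sec:related}

\paragraph{Agent memory.}
An \cite{an} reports that verbatim chunks outperform extracted artifacts on long-conversation benchmarks. Colaco and Lahjouji \cite{colaco} view compaction through rate--distortion theory, and Lin et al.\ \cite{lin} measure memory by avoided decision loss, as we do. Wang, Xu, and Guo \cite{wang} give a rate--distortion limit for recalling single independent facts. A bound that uses only $I(X;M)$ cannot yield Theorem~\ref{thm:main}. A memory that keeps all $n$ fair signs with probability $1/n$, and otherwise nothing, carries one bit of information and has squared-loss skill $1/n$ on every product $X_iX_j$. A verbatim store of $s$ facts averages at most $(s/n)^2$.

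\paragraph{Fourier and moment inequalities.}
For uniform signs and equal weights on all $d$-sets, \eqref{eq:cov1} gives a bound $O(B)^d$ of the kind supplied by level-$d$ inequalities \cite{kkl,odonnell}, a standard tool in one-way communication \cite{gavinsky}. The closest precedent for general families is Blei's theory of combinatorial dimension \cite{blei}. It ties the growth exponent of the moments of a Walsh series to that of the densest parts of its spectrum. Two-sided moment estimates for chaoses are due to Lata{\l}a in order two \cite{latala}, and Meller has recently given them in every order \cite{meller}. A version of \eqref{eq:cov1} for signs, with unspecified constants, may be obtainable from such estimates. Our argument is direct, allows any product space, and gives \eqref{eq:cov2}, from which the sharp exponential rate follows. Chang \cite{chang} and Bloom \cite{bloom} prove related covering results for large Fourier spectra.

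\paragraph{Simulating side information.}
Presampling \cite{unruh,coretti} replaces $B$ bits of advice by $s$ fixed coordinates, at the price of an additive error of order $dB/s$ or a constant factor in success probability. Neither form preserves a vanishingly small gain over the prior. Comparisons with erasure channels \cite{samorodnitsky,polyanskiy} have no such error, but they concern noise applied independently to the coordinates. Theorem~\ref{thm:main} is an error-free comparison for arbitrary encoders and dependent facts, restricted to local queries. We know of no earlier result of this kind.

\paragraph{Borrowed tools.}
Multiplication operators on low-degree functions are closely related to Kikuchi matrices \cite{wein}. Lemma~\ref{lem:pin} is a form of the pinning argument \cite{montanari,raghavendra}. Lemma~\ref{lem:round} adapts the sorted-bucket rounding of Shmoys and Tardos \cite{shmoys}. We also use the Efron--Stein decomposition \cite{odonnell} and symmetrization of $U$-statistics \cite{delapena}.

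\section{Scope and Limitations}\label{sec:scope}

The results are information-theoretic. Readers are optimal, the law of the history is known, and we give no efficient procedure for finding $S$. The constants, especially for Markov histories, are too large to calibrate present benchmarks numerically. If the random set $S$ is not shared with the reader, each fact also needs an address. For a fixed workload a deterministic $S$ suffices. Queries whose evidence locations depend on the history, such as pointer chasing over many entities, are generally not $d$-local for small $d$.

Domination fails for forced-choice accuracy. The majority of $n$ fair signs predicts each sign with advantage $\Theta(n^{-1/2})$, while a verbatim store of $s$ facts has average advantage at most $s/(2n)$. Our bounds still give ceilings for accuracy, because by Cauchy--Schwarz the accuracy gain on a $\{0,1\}$-valued query is at most $\sqrt{V(Y;M)}$.

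Domination also fails under long-range dependence. Let $\zeta$ be a hidden fair sign, and let the $X_i$ be conditionally independent signs of mean $\eta\zeta$. Their majority $M$ has $V(X_i;M)\to\eta^2$ as $n\to\infty$. For $i\notin S$, Pinsker's inequality gives $V(X_i;X_S)\leq2\eta^2I(\zeta;X_S)\leq2|S|\eta^4$. One summary bit is then worth $\Omega(\eta^{-2})$ facts. A benchmark with local queries and these losses that aims to show an unbounded benefit from summarization must therefore go beyond the histories covered here, for instance by including a persistent trait that each fact reveals only weakly.

\appendix

\section{Deferred Proofs}\label{app:proofs}

We discard symbols and memory states of probability zero. Pinsker's inequality is used in the form $\|\mu-\nu\|_1^2\leq2\,\mathrm{KL}(\mu\|\nu)$.

\subsection{The Coverage Inequality}

For independent facts, every function has the orthogonal Efron--Stein decomposition
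\[
\varphi=\sum_{T\subseteq[n]}\varphi_T,\qquad
\varphi_T=\prod_{i\in T}(\Id-E_i)\prod_{i\notin T}E_i\,\varphi .
\]
It has \emph{degree at most $D$} if $\varphi_T=0$ whenever $|T|>D$. Equivalently, it is a sum of functions of at most $D$ facts each. Hence the degree of a product is at most the sum of the degrees.

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
Put $D=dB$. Fix a $U$-test $h_U$ for each bundle, and functions $\varphi,\psi$ of degree at most $D$ with $\|\varphi\|_2=\|\psi\|_2=1$. Let $\gamma_U=|\E[\varphi h_U\psi]|$. We first bound $\sum_Uw_U\gamma_U^2$ and then pass to memories.

\emph{Step 1: spectral samples.}
Let $T,T'$ be independent random sets with $\Prb(T=A)=\|\varphi_A\|_2^2$ and $\Prb(T'=A)=\|\psi_A\|_2^2$. Both have size at most $D$. Fix a nonempty $L\subseteq U$. For $A\subseteq L$, define
\[
\varphi^A=\sum_{A':\,A'\cap L=A}\varphi_{A'},\qquad
\pi_L(A)=\Prb(T\cap L=A)\,\Prb(T'\supseteq L\setminus A).
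\]
The function $\varphi^A$ does not depend on the facts in $L\setminus A$, so $E_i(h_U\varphi^A)=0$ for each $i\in L\setminus A$. Thus $h_U\varphi^A$ is fixed by the orthogonal projection $\Pi=\prod_{i\in L\setminus A}(\Id-E_i)$, and
\[
|\E[\varphi^Ah_U\psi]|=|\E[\varphi^Ah_U\,\Pi\psi]|\leq\|\varphi^A\|_2\|\Pi\psi\|_2=\sqrt{\pi_L(A)}.
\]
Since $\sum_A\pi_L(A)=\Prb(L\subseteq T\cup T')$, summing over $A$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:split}
\gamma_U^2\leq\Bigl(\sum_{A\subseteq L}\sqrt{\pi_L(A)}\Bigr)^2\leq2^{|L|}\,\Prb(L\subseteq T\cup T').
\end{equation}
With $L=U$ we obtain
\begin{equation}\label{eq:op1}
\sum_Uw_U\gamma_U^2\leq2^d\,\E\,w(T\cup T')\leq2^d\,\opt_w(2D).
\end{equation}

\emph{Step 2: repeated samples.}
Let $K=2^d$, and let $\rho$ be the maximum in \eqref{eq:cov2}. Thus $w(S)\leq\rho|S|$ whenever $|S|\leq6dKD$. Put $a_i=\Prb(i\in T)+\Prb(i\in T')$, so that $\sum_ia_i\leq2D$. The set $J=\{i:a_i\geq1/(2dK)\}$ has size at most $4dKD$.

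For $U\subseteq J$, apply \eqref{eq:split} to singletons to get $\gamma_U^2\leq2\min_{i\in U}a_i$. With $J_t=\{i\in J:a_i>t\}$,
\[
\sum_{U\subseteq J}w_U\gamma_U^2\leq2\int_0^\infty w(J_t)\,dt\leq2\rho\sum_ia_i\leq4D\rho .
\]

For the remaining bundles, let $S$ be the union of $J$, of $K$ copies of $T$, and of $K$ copies of $T'$, all independent. Then $|S|\leq6dKD$. Fix $U\not\subseteq J$, and put $L=U\setminus J$ and $\sigma=\sum_{\emptyset\neq A\subsetneq L}\pi_L(A)$. The probabilities that the individual copies meet $L$ sum to at most $K\sum_{i\in L}a_i\leq1/2$. So any specified collection of copies misses $L$ with probability at least $1/2$. Consider the following events.
\begin{itemize}
\item One specified copy contains $L$, and all other copies miss $L$.
\item One specified copy of $T$ meets $L$ in a specified set $A$ with $\emptyset\neq A\subsetneq L$, one specified copy of $T'$ contains $L\setminus A$, and all other copies miss $L$.
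\end{itemize}
These events are pairwise disjoint, and each implies $U\subseteq S$. Therefore
\[
\Prb(U\subseteq S)\geq\tfrac K2\bigl(\pi_L(L)+\pi_L(\emptyset)+K\sigma\bigr).
\]
The first inequality in \eqref{eq:split} and Cauchy--Schwarz give
\[
\gamma_U^2\leq3\bigl(\pi_L(L)+\pi_L(\emptyset)+K\sigma\bigr)\leq\tfrac6K\,\Prb(U\subseteq S).
\]
These bundles contribute at most $(6/K)\,\E\,w(S)\leq36dD\rho$. In total,
\begin{equation}\label{eq:op2}
\sum_Uw_U\gamma_U^2\leq40dD\rho .
\end{equation}

\emph{Step 3: memories.}
Let $\Lambda^2$ be the final bound in either \eqref{eq:op1} or \eqref{eq:op2}. It does not depend on $\varphi$, $\psi$, or the tests. Fix a state $z$ with $y_z:=(\sum_Uw_Ub_z(U)^2)^{1/2}>0$. Choose tests $h_U$ attaining $b_z(U)$, and put
\[
g=y_z^{-1}\sum_Uw_Ub_z(U)h_U .
\]
Then $g$ has degree at most $d$, and $\E[g\mid M=z]=y_z$. By Cauchy--Schwarz over $U$,
\[
|\E[\varphi g\psi]|\leq\Lambda\|\varphi\|_2\|\psi\|_2
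\]
for all $\varphi,\psi$ of degree at most $D$. Taking $\varphi=g^j$ and $\psi=g^{j-1}$ gives $\|g^j\|_2\leq\Lambda\|g^{j-1}\|_2$ for $1\leq j\leq B$. Hence $\E g^{2B}\leq\Lambda^{2B}$, and Jensen's inequality gives $\Prb(M=z)\,y_z^{2B}\leq\Lambda^{2B}$. There are at most $2^B$ states, so by concavity
\[
\sum_Uw_U\beta(U)=\sum_z\Prb(M=z)\,y_z^2\leq\Lambda^2\sum_z\Prb(M=z)^{1-1/B}\leq2\Lambda^2 .
\]
This proves both inequalities.
\end{proof}

\subsection{Scaling, Rounding, and Pinning}

\begin{lemma}\label{lem:scale}
For integers $m\geq1$ and $s\geq d$, we have $\opt_w(ms)\leq(em)^d\,\opt_w(s)$.
\end{lemma}
\begin{proof}
Let $S$ be optimal for budget $ms$, with $|S|=t$. We may assume $t>s$. A uniform $s$-subset of $S$ contains a given bundle $U\subseteq S$ of size $u$ with probability $\binom su/\binom tu\geq(s/u)^u/(et/u)^u\geq(em)^{-d}$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $s\geq d$. Suppose numbers $\beta(U)\geq0$ satisfy $\sum_Uw_U\beta(U)\leq\kappa\max_{1\leq|S|\leq s}w(S)/|S|$ for all $w\geq0$. For every $\lambda>0$ there is a random set $S$ with $|S|\leq s+\lambda\kappa$ always, such that for every bundle $U$,
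\[
\min\{\beta(U),1/\lambda\}\leq(2/\lambda)\,\Prb(U\subseteq S).
\]
\end{lemma}
\begin{proof}
The maximum of $\sum_Uw_U\beta(U)$, subject to $w\geq0$ and $w(A)\leq|A|$ for $1\leq|A|\leq s$, is at most $\kappa$. By linear programming duality, there are $y_A\geq0$ indexed by these sets with $\sum_Ay_A|A|\leq\kappa$ and $\sum_{A\supseteq U}y_A\geq\beta(U)$.

Lay intervals of length $\lambda y_A$, labelled $A$, consecutively on $[0,\infty)$ in nonincreasing order of $|A|$. Label the rest of the half-line $\emptyset$. Draw an independent uniform point from each $[j,j+1)$, $j=0,1,\ldots$, and let $S$ be the union of their labels. The first label has size at most $s$. Each later label has size at most the average size on the preceding unit interval. Thus $|S|\leq s+\lambda\kappa$.

Let $t_j$ be the length within $[j,j+1)$ labelled by supersets of $U$. Then $\Prb(U\not\subseteq S)\leq\prod_j(1-t_j)\leq e^{-\lambda\beta(U)}$. Finally, $1-e^{-t}\geq\frac12\min\{t,1\}$ for $t\geq0$.
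\end{proof}

\begin{lemma}\label{lem:pin}
For any history, any $B$-bit memory, and any $\lambda>0$, there is $H\subseteq[n]$ with $|H|\leq2d\lambda B$ such that $2I(X_R;M\mid X_H)\leq1/\lambda$ whenever $|R|\leq d$.
\end{lemma}
\begin{proof}
Choose $H$ to maximize $I(X_H;M)-|H|/(2d\lambda)$. Comparison with $\emptyset$ bounds $|H|$, since $I(X_H;M)\leq B$. Comparison with $H\cup R$ gives the second claim.
\end{proof}

\subsection{Independent Facts}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Put $\lambda=2p^{-d}$ and take $H$ from Lemma~\ref{lem:pin}. Conditionally on $X_H$, the other facts are independent and $M$ is still a $B$-bit memory. For bundles disjoint from $H$, let $\beta(U)$ be the quantity \eqref{eq:beta} computed conditionally on $X_H$ and then averaged over $X_H$. Inequality \eqref{eq:cov2} survives this averaging. Let $S$ be the union of $H$ and the set supplied by Lemma~\ref{lem:round}, drawn independently of $X$. Since $2^d\leq p^{-d}$,
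\[
|S|\leq2d\lambda B+6d^22^dB+80\lambda d^2B\leq170\,d^2p^{-d}B .
\]

Fix $Y=f(X_R)$. Apply the Efron--Stein decomposition only in the coordinates of $R\setminus H$, and write $f=\sum_{U\subseteq R\setminus H}f_U$. Here $f_\emptyset=\E[Y\mid X_H]$, and $f_U$ depends on $X_{(R\cap H)\cup U}$ with $E_if_U=0$ for $i\in U$. By orthogonality,
\begin{equation}\label{eq:storeskill}
V(Y;S,X_S)=\Var f_\emptyset+\sum_{U\neq\emptyset}\Prb(U\subseteq S)\|f_U\|_2^2 .
\end{equation}

At a symbol $a$, the squares of an orthonormal basis for functions of $X_i$ sum to $1/\Prb(X_i=a)$. For the mean-zero subspace they sum to one less. Cauchy--Schwarz in a product basis therefore gives
\[
\|f_U\|_\infty^2\leq c_U\|f_U\|_2^2,\qquad c_U=p^{-|R\cap H|}(1/p-1)^{|U|},\qquad\sum_{U\subseteq R\setminus H}c_U\leq p^{-d}.
\]

For $U\neq\emptyset$, let $e_U=\|\E[f_U\mid M,X_H]\|_2^2$. With $X_H$ fixed, $f_U$ and $-f_U$ are each $\|f_U\|_\infty$ times a $U$-test, so $e_U\leq\|f_U\|_\infty^2\beta(U)$. Since $\E[f_U\mid X_H]=0$, Pinsker's inequality also gives $e_U\leq2\|f_U\|_\infty^2I(X_U;M\mid X_H)\leq\|f_U\|_\infty^2/\lambda$. By Lemma~\ref{lem:round},
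\[
e_U\leq p^dc_U\,\Prb(U\subseteq S)\|f_U\|_2^2 .
\]
The variables $\E[f_U\mid M,X_H]$ with $U\neq\emptyset$ have mean zero and are orthogonal to $f_\emptyset$. The triangle and Cauchy--Schwarz inequalities now yield
\[
V(Y;M)\leq V(Y;M,X_H)\leq\Var f_\emptyset+\Bigl(\sum_{U\neq\emptyset}\sqrt{e_U}\Bigr)^2
\leq\Var f_\emptyset+\sum_{U\neq\emptyset}\Prb(U\subseteq S)\|f_U\|_2^2 .
\]
The right side is \eqref{eq:storeskill}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Put $\alpha=p^d$, $b=\lceil\log_2(1/\alpha)\rceil$, and $N=2^b-1$. Take $N$ disjoint blocks of $d$ independent Bernoulli$(p)$ facts. Let $Y_j$ indicate that block $j$ consists of ones. The memory uses $b$ bits to store the first $j$ with $Y_j=1$, or $0$ if there is none.

The event $Y_1=\cdots=Y_{j-1}=0$ is determined by $M$ and is independent of $Y_j$. On this event $M$ determines $Y_j$. Hence
\[
\sum_{j=1}^N\frac{V(Y_j;M)}{\Var Y_j}\geq\sum_{j=1}^N(1-\alpha)^{j-1}=\frac{1-(1-\alpha)^N}{\alpha}\geq\frac1{2\alpha},
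\]
because $(1-\alpha)^{-N}\geq1+N\alpha/(1-\alpha)\geq2$.

A fixed set containing $k$ facts of block $j$ has $V(Y_j;X_S)/\Var Y_j=(p^{-k}-1)/(p^{-d}-1)$. By convexity this is at most $k/d$. Summing over blocks, domination requires at least $d/(2\alpha)$ stored facts in expectation.

Now take $m$ independent copies of the construction. Then $B=mb$ and $\E|S|\geq md/(2\alpha)$. We have $b\leq2d\log_2(1/p)$ in general and $b=d$ for $p=1/2$, which gives both claims.
\end{proof}

\subsection{Markov Histories}

In this subsection $X$ is $p$-regular, and $C$ denotes constants depending only on $d$ and $p$. A \emph{chain test for $U$ on $R$}, where $U\subseteq R$ and $|R|\leq d$, is a function $h(X_R)$ with $|h|\leq1$ and $\E[h\mid X_{R\setminus\{i\}}]=0$ for all $i\in U$. Let $\tilde b_z(U)$ be the maximum of $\E[h\mid M=z]$ over all such $R$ and $h$. Put $\tilde\beta(U)=\E\,\tilde b_M(U)^2$.

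\begin{lemma}\label{lem:markov}
For every $B$-bit memory and all $w\geq0$, we have $\sum_Uw_U\tilde\beta(U)\leq C\,\opt_w(2dB)$.
\end{lemma}
\begin{proof}
Put $\theta=1-p^2$. For an interval $Q\subseteq[n]$, let $E_Q$ denote conditional expectation given the facts outside $Q$.

\emph{Step 1: mixing.}
Suppose $A\subseteq Q$ is at distance more than $\ell$ from $[n]\setminus Q$. We claim that the conditional laws of $X_A$ under any two values of $X_{[n]\setminus Q}$ are within total variation distance $2\theta^\ell$.

Only the at most two neighbours of $Q$ affect these laws. Write $P_t$ for the transition matrix into time $t$. Given the right neighbour, the forward transition from $a$ to $b$ in $Q$ has probability proportional to $P_t(a,b)v(b)$, where $v(b)\in[p,1]$ is the probability of the neighbour's value given $X_t=b$. (If there is no right neighbour, take $v=1$.) Every such transition has probability at least $p^2$. Two copies started from different left neighbours can thus be coupled to merge with probability at least $p^2$ at each step. Changing the left neighbour therefore costs at most $\theta^\ell$.

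Similarly, given the left neighbour, the backward transition from $b$ to $a$ has probability proportional to $v'(a)P_t(a,b)$, where $v'(a)\geq p$ is the conditional probability of $X_{t-1}=a$. These transitions also have probability at least $p^2$, so changing the right neighbour costs at most $\theta^\ell$. This proves the claim.

\emph{Step 2: decomposing a test.}
Fix a chain test $h$ for $U$ on $R$. For $\ell\geq0$, let $N_\ell$ be the set of indices within distance $\ell$ of $R$. Call its maximal intervals \emph{$\ell$-clusters}, and call a cluster \emph{active} if it meets $U$. Distinct $\ell$-clusters are not adjacent, so their operators $E_Q$ commute by the Markov property. Define
\[
h^{(\ell)}=\prod_{Q\text{ an active $\ell$-cluster}}(\Id-E_Q)\,h .
\]
If $Q$ is active, then $\E[h\mid X_{R\setminus Q}]=0$. With $X_{R\setminus Q}$ fixed, the function $E_Qh$ therefore has mean zero, and by Step~1 its oscillation is at most $4\theta^\ell$. Hence $\|E_Qh\|_\infty\leq4\theta^\ell$. Expanding the product gives $\|h-h^{(\ell)}\|_\infty\leq2^{d+2}\theta^\ell$.

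Set $h_0=h^{(0)}$ and $h_\ell=h^{(\ell)}-h^{(\ell-1)}$ for $\ell\geq1$. Then $h=\sum_\ell h_\ell$, and:
\begin{enumerate}
\item[(i)] $\|h_\ell\|_\infty\leq2^{d+4}\theta^\ell$, since $\theta\geq3/4$;
\item[(ii)] $h_\ell$ depends only on the facts in $N_{\ell+1}$;
\item[(iii)] $E_Qh_\ell=0$ for every active $\ell$-cluster $Q$.
\end{enumerate}
For (iii), $E_Qh^{(\ell)}=0$ by commutativity. When $\ell\geq1$, the cluster $Q$ contains an active $(\ell-1)$-cluster $Q'$, and $E_Qh^{(\ell-1)}=E_QE_{Q'}h^{(\ell-1)}=0$.

\emph{Step 3: cutting the chain.}
Put $m_\ell=2d(2\ell+1)$. Let $G$ consist of the indices in a uniformly random residue class modulo $m_\ell$. Call the maximal intervals of $[n]\setminus G$ \emph{cells}. Given $G$ and $X_G$, the cells are independent, and we regard each as a single fact.

If $U\cap G=\emptyset$, let $\bar U$ be the set of cells meeting $U$. In this case let $b^G_{z,X_G}(U)$ be the quantity $b_z(\bar U)$ of \eqref{eq:beta} in the conditional product space. Otherwise set it to zero. Apply \eqref{eq:cov1} conditionally on $X_G$, giving each set of cells the total weight of the bundles mapped to it. Any $2dB$ cells contain at most $2dBm_\ell$ indices. So for every $G$, Lemma~\ref{lem:scale} gives
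\begin{equation}\label{eq:cells}
\sum_Uw_U\,\E\,b^G_{M,X_G}(U)^2\leq2^{d+1}\opt_w(2dBm_\ell)\leq2^{d+1}(em_\ell)^d\,\opt_w(2dB).
\end{equation}

Return to the test $h$. Since $|N_\ell|\leq m_\ell/2$, the set $G$ misses $N_\ell$ with probability at least $1/2$. When it does, each $\ell$-cluster lies in one cell, and its neighbours lie in that cell or in $G$. With $X_G$ fixed, $h_\ell$ then depends on at most $d$ cells by (ii). By (iii), it has mean zero in each cell meeting $U$. By (i), $\pm h_\ell/(2^{d+4}\theta^\ell)$ are $\bar U$-tests. Jensen's inequality gives, for each state $z$,
\[
\E[h_\ell\mid M=z]^2\leq C\theta^{2\ell}\,\E_G\,\E\bigl[b^G_{M,X_G}(U)^2\bigm|M=z\bigr].
\]
The right side does not depend on $h$ or $R$. Use $(\sum_\ell t_\ell)^2\leq(1-\theta)^{-1}\sum_\ell\theta^{-\ell}t_\ell^2$, maximize over chain tests, and average over $z$. Together with \eqref{eq:cells}, this yields
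\[
\sum_Uw_U\tilde\beta(U)\leq C\sum_{\ell\geq0}\theta^\ell m_\ell^d\;\opt_w(2dB).
\]
The series converges to a constant depending only on $d$ and $p$.
\end{proof}

\begin{lemma}\label{lem:query}
For either skill measure and every $d$-local query $Y=f(X_R)$,
\[
\Phi(Y;M)\leq2^{d+1}p^{-3d}\sum_{\emptyset\neq U\subseteq R}\min\{\tilde\beta(U),\,2I(X_R;M)\}\;\Phi(Y;X_U).
\]
\end{lemma}
\begin{proof}
Let $a_z(U)$ be the maximum of $\E[h\mid M=z]$ over chain tests for $U$ on this particular $R$. Chain tests have mean zero. By the definition of $\tilde\beta$ and Pinsker's inequality,
\[
\E\,a_M(U)^2\leq\min\{\tilde\beta(U),\,2I(X_R;M)\}.
\]

Let $L_z(x)=\Prb(X_R=x\mid M=z)/\Prb(X_R=x)$. Fix a reference value $o$ of $X_R$. Write $x^A$ for the point equal to $x$ on $A$ and to $o$ on $R\setminus A$. M\"obius inversion gives
\[
L_z=\sum_{U\subseteq R}u_{z,U},\qquad u_{z,U}(x)=\sum_{A\subseteq U}(-1)^{|U\setminus A|}L_z(x^A),
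\]
and $u_{z,U}$ depends only on $x_U$. For $U\neq\emptyset$ we have $u_{z,U}(x)=\E[h\mid M=z]$, where
\[
h=\sum_{A\subseteq U}(-1)^{|U\setminus A|}\frac{\one[X_R=x^A]}{\Prb(X_R=x^A)} .
\]
If $x_i=o_i$ for some $i\in U$, then $h=0$. Otherwise the points $x^A$ are distinct and $|h|\leq p^{-d}$. If $i\in U$ and $g$ is a function of $X_{R\setminus\{i\}}$, then $\E[hg]=\sum_A(-1)^{|U\setminus A|}g(x^A)=0$. Thus $\pm p^dh$ are chain tests for $U$ on $R$, and $\|u_{z,U}\|_\infty\leq p^{-d}a_z(U)$.

Since $u_{z,\emptyset}$ is constant,
\[
\E[Y\mid M=z]-\E Y=\E[L_z(X_R)(Y-\E Y)]=\sum_{U\neq\emptyset}\E\bigl[u_{z,U}(X_R)\,(\E[Y\mid X_U]-\E Y)\bigr].
\]
Squaring, applying Cauchy--Schwarz, and averaging over $z$ gives
\begin{equation}\label{eq:queryV}
V(Y;M)\leq2^dp^{-2d}\sum_{\emptyset\neq U\subseteq R}\E[a_M(U)^2]\;V(Y;X_U).
\end{equation}
This proves the claim for $V$.

For $I$, note that each value of $Y$ has probability at least $p^d$. The bound $\mathrm{KL}\leq\chi^2$ and Pinsker's inequality give, respectively,
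\[
I(Y;M)\leq p^{-d}\sum_yV(\one[Y=y];M),\qquad\sum_yV(\one[Y=y];X_U)\leq2I(Y;X_U).
\]
Apply \eqref{eq:queryV} to each indicator and combine these bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Put $C_0=2^{d+1}p^{-8d}$ and $\lambda=2^{d+1}C_0$. Take $H$ from Lemma~\ref{lem:pin}.

Given $X_H=x$, the remaining facts in their original order form a $p^2$-regular history. Indeed, for $t\notin H$, the law of $X_t$ given all earlier facts and $X_H$ is its original transition (or initial) law, reweighted by the likelihood of the next pinned value if there is one. That likelihood lies in $[p,1]$.

For bundles disjoint from $H$, let $\tilde\beta_x(U)$ be computed under this conditional law, and put $\bar\beta(U)=\E_x\tilde\beta_x(U)$. Lemma~\ref{lem:markov}, with $p^2$ in place of $p$, gives
\[
\sum_Uw_U\bar\beta(U)\leq C\,\opt_w(2dB)\leq2dBC\max_{1\leq|A|\leq2dB}\frac{w(A)}{|A|}.
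\]
Let $S$ be the union of $H$ and the set that Lemma~\ref{lem:round} supplies for $\bar\beta$ and $\lambda$, drawn independently of $X$. Then $|S|\leq C(d,p)B$.

Fix $Y=f(X_R)$ and a skill measure. For nonempty $U\subseteq R\setminus H$, put
\[
\Delta_U=\E_x\Phi_x(Y;X_U)=\Phi(Y;X_{H\cup U})-\Phi(Y;X_H).
\]
The conditional law of $X_R$ given $X_H=x$ depends on at most $2d$ coordinates of $x$. These are the ones in $R\cap H$ and the nearest pinned index on each side of each index in $R\setminus H$. Each joint value of these coordinates has probability at least $p^{2d}$. Therefore $\max_x\Phi_x(Y;X_U)\leq p^{-2d}\Delta_U$.

Apply Lemma~\ref{lem:query} conditionally on $X_H=x$, with $p^2$ in place of $p$. Insert the last bound and average over $x$. By \eqref{eq:chain} and Lemmas~\ref{lem:pin} and~\ref{lem:round},
\begin{align*}
\Phi(Y;M,X_H)-\Phi(Y;X_H)
&\leq C_0\sum_{\emptyset\neq U\subseteq R\setminus H}\min\{\bar\beta(U),1/\lambda\}\,\Delta_U\\
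&\leq2^{-d}\sum_{\emptyset\neq U\subseteq R\setminus H}\Prb(U\subseteq S)\,\Delta_U .
\end{align*}
Since $S$ always contains $H$, monotonicity of skill gives $\Prb(U\subseteq S)\Delta_U\leq\Phi(Y;S,X_S)-\Phi(Y;X_H)$ for each $U$. The sum has at most $2^d$ terms. Hence $\Phi(Y;M)\leq\Phi(Y;M,X_H)\leq\Phi(Y;S,X_S)$. The store was chosen before $Y$ and $\Phi$.
\end{proof}

\subsection{Denominators}

\begin{proof}[Proof of Theorem~\ref{thm:denominator}]
If $|S|\leq s$, then $X_S$ takes at most $2^{rs}$ values. Monotonicity of skill gives
\[
w(S)=\sum_q\omega_q\sum_{\emptyset\neq U\subseteq S\cap R_q}\Phi(Y_q;X_U)\leq2^dF(X_S),
\]
which proves the lower bound. For an $rs$-bit memory $M$, sum Lemma~\ref{lem:query} over the workload and apply Lemmas~\ref{lem:markov} and~\ref{lem:scale}:
\[
F(M)\leq2^{d+1}p^{-3d}\sum_Uw_U\tilde\beta(U)\leq C\,\opt_w(2drs)\leq C(2edr)^d\,\opt_w(s).\qedhere
\]
\end{proof}

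\begin{proof}[Proof of Theorem~\ref{thm:alphabet}]
For attainability, fix an optimal $J$ and choose a maximizing $S$ as a function of $X_J$. Write $g=g_{q,R_q\cap J}(X)$, and let $\iota$ indicate that $R_q\cap J\subseteq S$. The reader predicts $\E Y_q+\iota g$. Independence gives $\E[Y_q-\E Y_q\mid X_J]=g$, and $\iota$ is a function of $X_J$. The reduction in squared loss is therefore $\E[\iota(2(Y_q-\E Y_q)g-g^2)]=\E[\iota g^2]$. The weighted sum over $q$ is $\opt^*(s)$.

For the upper bound, let $M$ be a $B$-bit memory. Let $X'$ be a copy of $X$, and let $\varepsilon\in\{\pm1\}^n$ be uniform, with $(X,M)$, $X'$, and $\varepsilon$ independent. Define pairs $Z_i=(Z_i^{+1},Z_i^{-1})$ by $Z_i^{\varepsilon_i}=X_i$ and $Z_i^{-\varepsilon_i}=X_i'$. Given $Z$, the signs $\varepsilon$ are still independent and uniform, and $M$ is a $B$-bit memory of them.

Let $f_{q,U}$ be the Efron--Stein components of $Y_q$. Write $\chi_U(\sigma)=\prod_{i\in U}\sigma_i$ and $Z^\sigma=(Z_i^{\sigma_i})_{i\in U}$. For nonempty $U\subseteq R_q$, put
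\[
c_{q,U}(Z)=\sum_{\sigma\in\{\pm1\}^U}\chi_U(\sigma)f_{q,U}(Z^\sigma).
\]
Then
\[
\chi_U(\varepsilon)\,c_{q,U}(Z)=\sum_{A\subseteq U}(-1)^{|A|}f_{q,U}(X_{U\setminus A},X'_A).
\]
The conditional expectation of this expression given $(X,M)$ is $f_{q,U}(X)$, because every term with $A\neq\emptyset$ averages to zero. Hence
\[
\E[Y_q\mid M]-\E Y_q=\E\Bigl[\sum_{U\neq\emptyset}c_{q,U}(Z)\,\E[\chi_U(\varepsilon)\mid M,Z]\Bigm|M\Bigr].
\]
Apply Jensen's inequality, then Cauchy--Schwarz over $U$, and then \eqref{eq:cov1} conditionally on $Z$. This gives
\[
F(M)\leq2^{2d+1}\,\E\max_{|S|\leq2dB}\sum_q\omega_q\sum_{\emptyset\neq U\subseteq S\cap R_q}c_{q,U}(Z)^2 .
\]
By Cauchy--Schwarz, $c_{q,U}(Z)^2\leq4^d\,\E[f_{q,U}(X)^2\mid Z]$. A maximum of expectations is at most the expected maximum, so
\[
F(M)\leq2^{4d+1}\,\E\max_{|S|\leq2dB}\sum_q\omega_q\sum_{\emptyset\neq U\subseteq S\cap R_q}f_{q,U}(X)^2 .
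\]
For $U\neq\emptyset$ we have $f_{q,U}=\sum_{A\subseteq U}(-1)^{|U\setminus A|}g_{q,A}$. If $J$ is a uniformly random subset of $[n]$, then pointwise
\[
\sum_{\emptyset\neq U\subseteq S\cap R_q}f_{q,U}^2\leq4^d\sum_{A\subseteq S\cap R_q}g_{q,A}^2
\leq8^d\,\E_J\bigl[g_{q,R_q\cap J}^2\,\one[R_q\cap J\subseteq S]\bigr].
\]
Move $\E_J$ outside the maximum and replace $S$ by $S\cap J$. We obtain
\[
F(M)\leq2^{7d+1}\,\E_J\,\E\,\opt_{J,X}(2dB)\leq2^{7d+1}\,\opt^*(2dB).\qedhere
\]
\end{proof}

\end{document}
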